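# Conditional Computation without Gates: Exact ReLU Networks with Logarithmically Many Active Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional computation can come from explicit gates, or from an ordinary Rectified Linear Unit (ReLU) network in which most neurons receive only zeros. It is known that gates can simulate such sparse activity, and that either mechanism memorizes $n$ patterns at a cost of $O(\log n)$ per pattern. We prove the reverse simulation, and we pass from finite datasets to entire functions. Every continuous piecewise linear function on $\mathbb R^p$ with $q$ affine pieces is computed exactly by an ordinary ReLU network with $O(p^3\log^2(p+1)\log q)$ active weights on every input. The coefficients may be arbitrary real numbers. In fixed dimension, the optimal cost of each such function is therefore $\Theta(\log q)$, with or without gates. In any dimension, all gates can be removed from a conditional network that computes a continuous function, and the cost grows by a factor of only $O(p^3\log^2(p+1))$. We also show that a factor of $\Omega(p)$ is sometimes necessary.

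## 1 Introduction

### 1.1 Conditional Computation

There are two common ways to leave most of a network unevaluated. A gate can choose a subnetwork, as in mixtures of experts [2, 3]. Alternatively, the activations of an ordinary network can be sparse [4], so that many connections carry nothing.

Koyuncu [1] placed both mechanisms in one cost model. His synthesis theorem turns an ordinary ReLU network with $p$ inputs and $\omega$ active weights into a gated network that performs $O(p+\omega)$ operations. For fixed dimensions, he built an ordinary network that recalls each of $n$ patterns with $O(\log n)$ active weights, and he proved this rate optimal. He argued that gates need not be designed at all: one can look for a sparsely active ordinary network and synthesize the gates afterwards.

This proposal needs the reverse implication. If a function were cheap with gates but expensive for every ordinary network, a search over ordinary networks would miss the savings. The guarantees of [1] also cover only the stored patterns. As observed in [1, Section 4], an input near a decision boundary activates several paths of the memorizing network.

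Other theoretical work leaves these issues open. Baykal et al. [5] approximate Lipschitz functions with a discontinuous hashing router. Awasthi et al. [6] study sparse activation in one hidden layer over the Boolean cube. They remark that sparsity on all inputs seems harder to combine with expressive power on a continuous domain.

### 1.2 Exact Representation and Point Location

ReLU networks compute exactly the continuous piecewise linear functions [7], with a number of neurons at most quadratic in the number of convex regions [8]. Hertrich and Sering [9] asked whether the absence of branching can force a superpolynomial network size. Recent work gives polynomial-size networks for efficiently computable homogeneous functions whose pieces have integer coefficients of polynomial bit length; see Kolman, Koreček, and Tiwary [10] and the concurrent results of Barez and of Black et al. described there. These results control total size. They give no activity bound below that size.

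With gates, one can evaluate a piecewise linear function by locating the input in an arrangement of $n$ hyperplanes. Following Meyer auf der Heide [11] and Meiser [12], this takes time polynomial in $p$ and $\log n$. Vertical decomposition [13, 14] gives query time $O(p^3\log n)$. These algorithms make discontinuous decisions. A ReLU imitation of such a decision has a transition zone in which the signal is distorted or sent both ways. To our knowledge, no earlier general construction is both exact and logarithmically active throughout these zones.

### 1.3 Scope, Main Results, and Organization

Let $T(f)$ and $W(f)$ be the optimal worst-case costs of computing $f$ with and without gates, and put $d=p+1$. Our main result implies that every continuous piecewise linear $f$ with $q\ge2$ pieces satisfies

$$
\log q\le T(f)\le O(W(f))\le O(d^3\log^2 d\,\log q). \tag{1}
$$

The last inequality is the new one. It determines the cost of every individual function up to a factor polynomial in the dimension, and it supplies the converse to the synthesis theorem. It also shows that every ReLU network has an exact equivalent whose activity is logarithmic in the original width. The results concern existence: our networks have large total size and may have large weights.

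Section 2 gives the model. Section 3 treats computation with gates, and Section 4 removes the gates. Section 5 proves lower bounds, including a separation of $W$ from $T$ by a factor of $\Omega(p)$. Section 6 concludes. The two longer proofs are in the appendices.

**Notation:** We write $\phi(a)=\max\{0,a\}$, and $\|\cdot\|$ is the maximum norm. Logarithms have base two. An empty maximum is zero. The cells of a hyperplane arrangement are the components of the complement of its hyperplanes; $n$ hyperplanes in $\mathbb R^p$ have at most $(n+1)^p$ cells. Implied constants are absolute unless we say that $p$ is fixed.

## 2 System Model

A function $f:\mathbb R^p\to\mathbb R$ is *continuous piecewise linear* (CPWL) if it is continuous and agrees at every point with some member of a finite list of affine functions. The length of the shortest such list is $q(f)$, the number of *pieces*. Vector outputs can be handled one component at a time.

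### 2.1 Unconditional Feedforward Networks

An *unconditional network* is a directed acyclic graph with input nodes $1,x_1,\dots,x_p$ and non-zero real weights on its edges. Each hidden neuron applies $\phi$ to its *local field*, the weighted sum of its inputs. The output neuron returns its local field, so that negative values can be represented. Biases are weights leaving the constant input, and skip connections are allowed.

**Definition 1** ([1])**.** Fix an input $x$. The input nodes are *active*, and so is each neuron that receives a non-zero value along some edge. A weight is *active* if both of its endpoints are active.

In particular, a neuron with non-zero output is charged for all of its outgoing weights.

### 2.2 Conditional Networks

As in [1], a *conditional network* is a finite binary tree whose vertices contain neuron evaluations. Each internal vertex has a *gate*, which compares an available variable with a constant and selects a child. Each leaf returns a linear combination of available variables. Every multiplication by a weight, addition, ReLU evaluation, and comparison counts as one operation.

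### 2.3 Measuring the Cost of Computation

Let $W(f)$ be the least $\omega$ such that some unconditional network equals $f$ on $\mathbb R^p$ and has at most $\omega$ active weights on every input. Define $T(f)$ in the same way for conditional networks and operations. The next proposition adapts the counting and synthesis arguments of [1] to all inputs.

**Proposition 1.** *Every non-constant CPWL function satisfies $\log q(f)\le T(f)\le O(W(f))$.*

*Proof.* Call the sequence of outcomes of the gates and ReLU comparisons a *run*. A network performing at most $T$ operations has at most $2^T$ runs, and its output is affine on each. This proves the first inequality.

Now take an unconditional network with at most $\omega$ active weights on every input. At most $\omega$ input nodes have outgoing edges, as one sees by making all coordinates non-zero. Test these inputs for zero, and then proceed in topological order. The outcomes so far determine the next active neuron and which of its inputs are non-zero. Compute its local field from those inputs, and branch on whether it is negative, zero, or positive. Every weight used is active, and every active neuron uses at least one, so the cost is $O(\omega)$. ∎

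Inactive neurons have local field zero. This simulation therefore finds the sign of every local field in the network.

## 3 Exact Evaluation with Gates

We need point location in a form that can later be implemented with neurons. A *circuit* is an acyclic composition of *units* of the forms $a+b$, $\max\{a,b\}$, and $ca$ with $c\in\mathbb R$ fixed. Circuits compute positively homogeneous CPWL functions, including $\phi$, minima, and $\|\cdot\|$.

**Definition 2.** A *search tree* on $\mathbb R^k$ is a finite binary tree with the following data. Each node $u$ has a *register* $R_u(z)$, a vector of linear forms that begins with $z$. The register of the root is $z$. Each internal node has a *test* $\tau_u(z)$ and children $u^+,u^-$. The *cone* of a node is the set of $z$ satisfying $\pm\tau_u(z)\ge0$ for every step $u\to u^\pm$ on the path to that node.

A linear form *cuts* a set if it takes both a positive and a negative value there.

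**Lemma 1.** *Let $1\le k\le d$ and $N\ge2$, and let $S$ be a non-empty set of at most $N$ linear forms on $\mathbb R^k$. There is a search tree of positive depth $O(d\log d\log N)$ with the following properties.*

1. *No member of $S$ cuts the cone of a leaf.*
2. *Registers have $O(d\log d)$ components. At each internal node $u$, a circuit with $O(d\log d)$ units computes $\tau_u$, $R_{u^+}$, and $R_{u^-}$ from $R_u$.*
3. *A conditional network finds a leaf whose cone contains $z$ in $O(d^2\log d\log N)$ operations.*

*Proof.* (Sketch) This is the vertical decomposition method of [13, 14], arranged to reuse computed values. Evaluate a sample of $O(d\log d)$ forms, and eliminate the coordinates one at a time by subtracting forms of smallest value. The resulting region depends on at most $2d$ sampled forms. For a suitable sample, at most half of $S$ cuts it, and we repeat with that half. Appendix A gives the complete proof. ∎

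**Corollary 1.** *If $f$ is computed by a ReLU network with $L$ hidden layers of width at most $w$, where $w\ge2$, then $T(f)\in O(d^2\log d\cdot L\log w)$.*

*Proof.* Apply Lemma 1 with $z=(1,x)$ to the local fields of the first layer. On each leaf cone, that layer is linear in $z$, and so are the local fields of the next layer. Continue through all $L$ layers and evaluate the final affine function. ∎

## 4 Synthesizing an Unconditional Network out of a Conditional Network

We now state the main theorem. It assumes neither general position nor any bound on the inputs or coefficients.

**Theorem 1.** *Let $f:\mathbb R^p\to\mathbb R$ be continuous and affine on each cell of an arrangement of at most $n$ hyperplanes, where $n\ge2$. There is an unconditional network with $n^{O(d\log d)}$ neurons and weights that equals $f$ on $\mathbb R^p$ and has*

$$
O(d^3\log^2 d\,\log n)
$$

*active weights on every input. Given an input distribution with a density, the network can also be chosen to have $O(d^2\log^2d\log n)$ active weights in expectation.*

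*Proof.* (Sketch) Let $H$ be the set of affine functions defining the hyperplanes. A ReLU switch cannot pass a large signal intact through a decision whose margin is arbitrarily small. We therefore decide signs in order of scale. A first search tree determines the signs of the large values $h(x)$ and leaves the much smaller ones undecided. Only the small values go to the next tree, where they set the scale. Each undecided set is an initial segment of $H$ ordered by $|h(x)|$. These sets are nested and have distinct ranks, so at most $d$ trees are in use.

We let the two branches of every test overlap slightly, so that at least one always has a positive margin. We also shift each threshold by its own generic amount. An input in $\mathbb R^p$ then lies in at most $p$ overlaps in the whole network. Hence at most $2d$ paths are active.

Each signal travels with a scalar token that is positive only when the signal is undistorted. A distorted signal thus stops after one step, while at least one complete path stays exact. Along that path, a sequence of lower bounds increases to $f(x)$. Other paths can only underestimate increments of these bounds. A longest-path computation over the ranks therefore recovers $f(x)$. Appendix B gives the complete proof. ∎

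Our switch is a variant of the one in [1, Lemma 1]. Resolving a vector from coarse to fine scales goes back to Frank and Tardos [16], and it is used for ReLU networks in [10], together with signals that fade before a decision changes. Generic shifts are a classical way to limit the multiplicity of a cover. The nested undecided sets and the monotone recovery of the output are what make these ideas give sparsity for arbitrary real coefficients.

**Corollary 2.** *Every CPWL function with $q\ge2$ pieces satisfies (1). For fixed $p$, both $T(f)$ and $W(f)$ are in $\Theta(\log q)$.*

*Proof.* Take the at most $q^2$ hyperplanes on which two pieces agree. Within a cell, the pieces have pairwise distinct values at every point. By continuity and connectedness, $f$ equals one piece throughout the cell. Apply Theorem 1 and Proposition 1. ∎

**Corollary 3 (Removal of gates).** *Suppose a conditional network performs at most $T\ge1$ operations per input. An unconditional network computing the same function exists if and only if that function is continuous. In that case, there is one with $O(d^3\log^2d\cdot T)$ active weights on every input.*

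*Proof.* Unconditional networks are continuous. Conversely, a continuous function computed with $T$ operations has at most $2^T$ pieces. Apply Corollary 2, or use a single linear neuron if there is one piece. ∎

Only the number of pieces enters this proof. The same conclusion holds for any router, however powerful, that selects among $2^T$ affine maps and produces a continuous function.

**Corollary 4.** *Every ReLU network with one hidden layer of width $w\ge2$ has an exact unconditional equivalent with $O(d^3\log^2d\log w)$ active weights on every input. For $L$ hidden layers of width at most $w$, the bound is $O(d^4\log^2d\cdot L\log w)$.*

*Proof.* The first claim is Theorem 1. For the second, each layer divides each existing region into at most $(w+1)^p$ parts, so $q\le(w+1)^{pL}$. ∎

For fixed $p$, the rate $L\log w$ is optimal. Indeed, one layer can realize a zigzag map with $w$ branches, each onto $[0,1]$, and its $L$-fold composition has at least $w^L$ pieces.

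Finally, logarithmic recall is compatible with controlled behavior away from the stored patterns.

**Corollary 5.** *Any $n\ge2$ distinct patterns $x_i\in\mathbb R^p$ with labels $y_i\in\mathbb R$ are memorized by an unconditional network that has the smallest possible Lipschitz constant in the maximum norm and has $O(d^3\log^2d\log(dn))$ active weights on every input.*

*Proof.* Let $\beta=\max_{i\ne j}|y_i-y_j|/\|x_i-x_j\|$. The extension $\min_i(y_i+\beta\|x-x_i\|)$ of [17] interpolates the data, is $\beta$-Lipschitz, and has at most $2pn$ pieces. ∎

## 5 Ultimate Computational Limits to Exact Evaluation

The dependence on $q$ in (1) is optimal. We next show that some dependence on the dimension is unavoidable. Throughout this section, $n\ge\max\{p,2\}$, and $h_1,\dots,h_n$ are affine functions on $\mathbb R^p$ whose $nd$ coefficients are algebraically independent over $\mathbb Q$. Independent Gaussian coefficients have this property with probability one.

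**Theorem 2.** *The function $F=\sum_{i=1}^n\phi(h_i)$ satisfies*

$$
T(F)\ge\max\{\lfloor d^2/4\rfloor,\ p\log(n/p)\}.
$$

*Proof.* The arrangement has $\sum_{j\le p}\binom nj\ge(n/p)^p$ cells. On different cells, $F$ equals different subset sums of the $h_i$. Proposition 1 gives the second bound.

For the first, put $k=\lfloor d/2\rfloor$ and $V=\{h_1=\dots=h_k=0\}$. Consider a conditional network for $F$ with at most $T$ operations. In a fixed run, each gate and each ReLU compares an affine function of $x$ with zero. Finitely many functions occur over all runs. We can thus choose $x^*\in V$ so that any of them that vanishes at $x^*$ vanishes on $V$.

Among the functions tested in the run at $x^*$, take those that vanish at $x^*$, and let $U\supseteq V$ be their common zero set. All points of $U$ near $x^*$ follow the same run, so $F$ is affine there. A sum of convex functions is affine only if each summand is. Hence $h_1,\dots,h_k$ vanish on $U$, and $U=V$.

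It follows that $\operatorname{span}\{h_1,\dots,h_k\}$ has a basis over the field generated by the at most $T$ constants used in this run. Write the coefficient matrix of $h_1,\dots,h_k$ as $[A_1\ A_2]$, with $A_1$ square. Its reduced row echelon form $[I\ \ A_1^{-1}A_2]$ has entries in that field. The $k(d-k)$ entries of $A_1^{-1}A_2$ are algebraically independent, since together with the $k^2$ entries of $A_1$ they generate a field of transcendence degree $kd$. Thus $T\ge k(d-k)=\lfloor d^2/4\rfloor$. ∎

When $n$ is polynomial in $p$, Corollary 1 matches this bound up to a factor of $O(\log^2d)$. The next theorem shows that the loss in Corollary 3 must grow with the dimension.

**Theorem 3.** *The CPWL function on $\mathbb R^{p+2}$ given by*

$$
g(x,a,b)=\sum_{i=1}^n\phi\Big(\frac a2-|b-ia|-|h_i(x)|\Big)
$$

*satisfies $T(g)\in O(p+\log n)$ and $W(g)\in\Omega\big(p(p+\log n)\big)$.*

*Proof.* Term $i$ is non-zero only if $a>0$ and $|b-ia|<a/2$. A binary search on $(a,b)$ finds the only candidate in $O(\log n)$ operations. Evaluating it takes $O(p)$ more.

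Now take an unconditional network for $g$ with at most $\omega$ active weights on every input. Since $g$ depends on every coordinate, $\omega\ge p$. Let $\sigma(x)$ list the signs, in $\{-1,0,1\}$, of the hidden local fields at $(x,0,0)$. Two facts follow by induction over the neurons. First, $\sigma(x)$ determines all one-sided directional derivatives of the network at $(x,0,0)$. Second, if $\sigma(x)=\sigma(x')$, then every local field is affine on the segment between the two points, and $\sigma$ is constant on that segment.

The derivative of $g$ at $(x,0,0)$ in direction $(0,1,i)$ is $1/2$ if $h_i(x)=0$, and zero otherwise. By the first fact, $\sigma(x)$ determines which $h_i(x)$ vanish. By the second, it determines all their signs, because a sign change along a segment would produce a zero.

The simulation in Proposition 1 finds $\sigma(x)$ in $O(\omega)$ operations. Another $O(p)$ operations then give $F(x)$. Hence $T(F)\in O(\omega)$. Theorem 2 and the inequality $p\log p\le p^2$ complete the proof. ∎

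This example shows what gates can save. A gated network reads the index from $(a,b)$, however small that vector is, and evaluates a single $h_i$. At $(a,b)=0$, an unconditional network must be prepared for every index.

## 6 Conclusions and Discussions

Up to a factor polynomial in the input dimension, the cost of exact conditional computation is the logarithm of the number of affine pieces. Ordinary ReLU neurons attain this cost on all inputs. For functions with $T(f)\ge p$, the worst-case price of removing gates lies between $\Omega(p)$ and $O(p^3\log^2(p+1))$. We have not determined the exact exponent.

The network in Corollary 2 has total size $q^{O(d\log d)}$, which is polynomial for fixed $p$. An exponent of order $p$ is necessary even without a sparsity requirement. To see this, consider the functions $\max_{a\in A}\phi(1/2-\|x-a\|)$ for $A\subseteq\{1,\dots,m\}^p$. They have at most $2pm+1$ pieces and shatter $m^p$ points. Networks with $N$ nodes have Vapnik–Chervonenkis dimension $O(N^4)$ [18], so some of these functions need $\Omega(m^{p/4})$ nodes.

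The best tradeoff between size and activity for a given small network remains open. It would also be useful to know what bounded weights can achieve, and whether training can find representations of this kind.

## Appendix A: Proof of Lemma 1

Choose $m\in O(d\log d)$ such that

$$
(2m+1)^{2d}\,2^{2d-m}<1. \tag{2}
$$

The tree is built in rounds. A round starts with the register $z$, a non-empty set $S'\subseteq S$ of unresolved forms, and a sample $g_1,\dots,g_m\in S'$ to be chosen in Step 2. Initially $S'=S$.

**Step 1: One round.** Test $g_1(z),\dots,g_m(z)$ in turn. After test $j$, append $y_j=\pm g_j$ to the register, with the sign of the branch taken. Then perform the following for $i=1,\dots,k$.

1. Form two groups from the $y_j$, according to whether the coefficient of $z_i$ is positive or negative. Divide each member by the absolute value of that coefficient. Forms with coefficient zero are left alone.
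2. In each non-empty group, find a member of smallest value, called its *pivot*. To do so, repeatedly split the candidates into halves $Q^+,Q^-$ and test $\min_{y\in Q^-}y(z)-\min_{y\in Q^+}y(z)$. The child $u^\pm$ keeps $Q^\pm$.
3. Subtract each pivot from all members of its group, including itself.

Attach each of the updates in items 1 and 3 to a node with the test $z_1$, whose outcome is ignored. The round then has depth $O(m+d\log m)=O(d\log d)$, and each node needs $O(m)$ units.

On the cone of the current node, all $y_j$ and all pivots chosen so far are non-negative. Each signed form $\pm g_j$ is a non-negative combination of the current $y_j$ and these pivots. After iteration $i$, no $y_j$ involves $z_1,\dots,z_i$, so at the end all $y_j$ vanish identically. The cone at the end of the round therefore lies in

$$
P=\{z:\text{every pivot of the round is non-negative at }z\},
$$

and no $g_j$ cuts $P$.

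**Step 2: Choosing the sample.** We use a sampling argument in the manner of [15]. For each iteration and each of its two groups, record either that the group was empty, or the position $j$ and the initial sign of its pivot. There are at most $(2m+1)^{2d}$ records.

The updates of $y_j$ depend only on the signed form $\pm g_j$ and on the pivots. By induction on $i$, the record and the sampled forms at its at most $2d$ named positions determine all pivots, and hence determine $P$.

Draw $g_1,\dots,g_m$ independently and uniformly from $S'$. Fix a record and condition on the forms at its named positions. If they are inconsistent with the record, it cannot occur. Otherwise they determine $P$. If more than half of $S'$ cuts $P$, the probability that none of the other sampled forms cuts $P$ is at most $2^{2d-m}$. By (2) and the union bound, there is a sample for which every outcome $P$ is cut by at most half of $S'$. Fix such a sample.

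**Step 3: Iteration and cost.** After each outcome, retain only the forms that cut $P$ and reset the register to $z$. None remain after at most $\lfloor\log N\rfloor+1$ rounds. This proves the depth bound and the first two properties.

A conditional network need not copy its registers. In one round it spends $O(dm)$ operations on the sample and $O(m)$ on each iteration, since the costs of the successive halving tests form a geometric series. This proves the third property. ∎

## Appendix B: Proof of Theorem 1

Let $H$ contain one defining affine function for each hyperplane. We may assume that $H$ is non-empty. Spans are taken in the $d$-dimensional space of affine functions. Fix $M>2$ so large that, for every $Y\subseteq H$, each $h\in H\cap\operatorname{span}Y$ can be written as

$$
h=\sum_{g\in Y}c_gg,\qquad \sum_{g\in Y}|c_g|\le M/2. \tag{3}
$$

**Step 1: From circuits to networks.** We shall construct a circuit with inputs $1,x_1,\dots,x_p$. Call a unit *busy* at $x$ if one of its operands is non-zero.

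Represent each value $a$ by the two neurons $\phi(a)$ and $\phi(-a)$. Since $\max\{a,b\}=a+\phi(b-a)$, each unit becomes a bounded number of neurons with bounded fan-in and no biases. If the unit is not busy, all these neurons are inactive. The number of active weights is therefore $O(d)$ plus a constant times the number of busy units. It suffices to bound the latter.

**Step 2: States.** For $s\in\{-1,0,1\}^H$, put $Z(s)=\{h:s_h=0\}$. Say that $s$ is *valid at $x$* if

$$
s_hh(x)>\max_{g\in Z(s)}|g(x)|\qquad\text{for all }h\notin Z(s). \tag{4}
$$

A *state* is a vector $s$ that is valid somewhere and satisfies $H\cap\operatorname{span}Z(s)=Z(s)$. Its *rank* is the dimension of $\operatorname{span}Z(s)$. The initial state $s_0=0$ is valid everywhere.

**Lemma 2.** *The states valid at a given $x$ have nested zero sets, and at most one of them has any given rank.*

*Proof.* Suppose $s,s'$ are valid at $x$, with $g\in Z(s)\setminus Z(s')$ and $g'\in Z(s')\setminus Z(s)$. Then (4) gives $|g(x)|>|g'(x)|>|g(x)|$, which is impossible. Nested zero sets of equal rank have the same span and thus coincide. The remaining entries of both states are the signs of the values $h(x)$. ∎

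Validity is an open condition, so every state is valid at a point of some cell. A state is determined by this cell and a basis chosen from its zero set. There are thus at most $(n+1)^{2d}$ states.

For each state $s$ of rank $k$, fix a basis of $\operatorname{span}Z(s)$ from $Z(s)$. Let $z_s(x)\in\mathbb R^k$ list the values of this basis, and put $\nu_s(x)=\|z_s(x)\|$. In rank zero, $\nu_s=0$. Every member of $\operatorname{span}Z(s)$ is a linear form in $z_s$. If $Z(s')\subseteq Z(s)$, then $z_{s'}$ is a linear function of $z_s$, and (3) gives

$$
\nu_{s'}\le M\nu_s. \tag{5}
$$

**Step 3: A search tree for each state.** Let $s$ have rank $k\ge1$, and write $Z=Z(s)$. Apply Lemma 1 on $\mathbb R^k$ to the at most $4n^2$ forms $h\pm g$ and $h\pm Mg$ with $h,g\in Z$.

Consider a leaf whose cone is not $\{0\}$. Since $2h$ does not cut the cone, we can choose $\sigma_h\in\{-1,1\}$ with $|h|=\sigma_hh$ on it. The functions $|h|-|g|$ and $|h|-M|g|$ then have constant weak signs on the cone. We can therefore enumerate $Z$ so that $|h_1|\le\dots\le|h_N|$ throughout the cone.

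Let $i<N$ be the last index for which $M|h_i|\le|h_{i+1}|$ throughout the cone, and put $i=0$ if there is none. For $i<j<N$ we have $|h_{j+1}|\le M|h_j|$ on the cone. Since $Z$ spans all linear forms on $\mathbb R^k$, the value $|h_N|$ is positive at every non-zero point of the cone. The same is then true of $|h_{i+1}|$.

Put $Z'=\{h_1,\dots,h_i\}$. Define $s'$ to equal $s$ outside $Z$, to equal $\sigma$ on $Z\setminus Z'$, and to vanish on $Z'$. Every non-zero point $z$ of the cone satisfies

$$
s'_hh(z)>\frac M2\max_{g\in Z'}|g(z)|\qquad\text{for all }h\in Z\setminus Z'. \tag{6}
$$

By (3), no member of $Z\setminus Z'$ lies in $\operatorname{span}Z'$. Hence $H\cap\operatorname{span}Z'=Z'$, and $Z'$ has rank less than $k$. Moreover, if $s$ is valid at $x$ and $z_s(x)$ satisfies (6), then $s'$ is valid at $x$.

If $s'$ is valid somewhere, it is a state, and we call it the *successor* of the leaf. The remaining leaves, including those with cone $\{0\}$, have no successor.

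Now relax the inequalities on the path to each leaf to

$$
\pm\tau_u(z)\ge-2\varepsilon\|z\|. \tag{7}
$$

As $\varepsilon$ decreases to zero, the solutions of norm one form a decreasing family of compact sets. Their intersection consists of the norm-one points of the original cone. Condition (6) is open and homogeneous, and there are finitely many leaves. We can thus fix one $\varepsilon>0$ with the following property: whenever $z\ne0$ satisfies (7) for a leaf, the cone of that leaf is not $\{0\}$, and $z$ satisfies (6).

**Step 4: Overlapping branches in general position.** For an internal node $u$ in the tree of $s$, define

$$
\rho_u(x)=\frac{\tau_u(z_s(x))}{\nu_s(x)}\qquad\text{wherever }\nu_s(x)>0.
$$

**Lemma 3.** *There are $\theta_u\in(-\varepsilon,\varepsilon)$ and $\delta\in(0,\varepsilon)$ such that, for every $x$, at most $p$ nodes in all the trees together satisfy $|\rho_u(x)-\theta_u|<\delta$.*

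*Proof.* Wherever it is defined, $\rho_u$ equals one of finitely many ratios of affine functions of $x$. Any $p+1$ rational functions of $p$ variables satisfy a non-zero polynomial relation over $\mathbb R$. Fix one such polynomial for each choice of $p+1$ distinct nodes and of one ratio at each node.

There are finitely many polynomials. For almost every choice of the $\theta_u$, each is non-zero at the corresponding tuple of thresholds. For small $\delta$, each remains non-zero within distance $\delta$ of that tuple. No $p+1$ nodes can then satisfy the inequality at the same $x$. ∎

Define the *guards* of the two children of $u$ by

$$
\gamma_u^\pm(z)=\delta\|z\|\pm\big(\tau_u(z)-\theta_u\|z\|\big).
$$

The larger guard is at least $\delta\|z\|$. A positive guard implies $z\ne0$ and the corresponding inequality (7). Both guards are positive at $z_s(x)$ only if $|\rho_u(x)-\theta_u|<\delta$.

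Fix $x$, and define the *reached* nodes as follows.

- The root of the tree of $s_0$ is reached.
- A child of a reached node in the tree of $s$ is reached if its guard is positive at $z_s(x)$.
- If a reached leaf has a successor of positive rank, the root of that successor's tree is reached.

By Step 3 and induction on decreasing rank, every reached node belongs to a state valid at $x$. Also, every reached leaf has a successor, and that successor is valid at $x$. By Lemma 2, at most $d$ trees contain reached nodes. By Lemma 3, at most $p$ nodes have two reached children. The reached nodes are therefore covered by $\pi(x)$ root-to-leaf paths, where

$$
\pi(x)\le d+p<2d. \tag{8}
$$

**Step 5: Routing with tokens.** Choose $\Lambda\ge M$ with $\|R_u(z)\|\le\Lambda\|z\|$ for all $u$ and $z$. Let $D$ exceed the depth of every tree, and put

$$
\kappa_j=\delta(2\Lambda)^{-j},\qquad K=2D\Lambda/\kappa_d.
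$$

At each node $u$, the circuit holds a vector $r_u$ and a *token* $t_u\ge0$. The initial root holds $(z_{s_0}(x),\delta\nu_{s_0}(x))$.

We place a *link* from each internal node to each child, and from each leaf to the root of its successor's tree, when that tree exists. A link from $u$ to $v$ treats $r_u$ as the register of $u$ and computes from it the register $y$ of $v$. At an internal node, it also computes the guard $\gamma$ of $v$ from $r_u$ and sets $a=\phi(\min\{t_u,\gamma\})$. At a leaf, it sets $a=t_u$. It sends the pair

$$
\Big(\max\{-Ka,\min\{y,Ka\}\},\ \ \phi\big(a-\|y\|/K\big)\Big), \tag{9}
$$

where the first expression is evaluated componentwise. This clips $y$ to $[-Ka,Ka]$.

A root may have many incoming links. Its token is the maximum of their tokens. Each component of its vector is the maximum of the incoming positive parts minus the maximum of the incoming negative parts. These maxima are computed by balanced binary trees of units. The circuit is acyclic because successors have smaller rank.

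**Lemma 4.** *For every $x$, the following hold.*

1. *If $u$ is not reached, then $r_u=0$ and $t_u=0$.*
2. *If $u$ is in the tree of $s$ and $t_u>0$, then $r_u=R_u(z_s(x))$.*
3. *There are states $s_0,\dots,s_J$, all valid at $x$, with $\nu_{s_J}(x)=0$. For each $j<J$, the tree of $s_j$ has a leaf with successor $s_{j+1}$ and with token at least $\kappa_d\nu_{s_j}(x)/2>0$.*

*Proof.* We prove the first two claims in topological order. They hold at the initial root. If $a=0$, a link sends only zeros. If $a>0$, then $t_u>0$, so $u$ is reached and $r_u$ is exact. The guard and $y$ are then exact, and $v$ is reached. If the outgoing token is positive, then $\|y\|<Ka$, so no clipping occurs.

At a root, each incoming vector is thus either zero or a clipped copy of the same exact vector. If one incoming token is positive, its copy is exact, and the componentwise maxima return that copy. This proves the first two claims.

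For the third, suppose that $\nu=\nu_{s_j}(x)>0$ and that the root of $s_j$ has token at least $\kappa_j\nu$. Ranks decrease strictly, so $j<d$. From this root, always follow the larger guard, which is at least $\delta\nu\ge\kappa_j\nu$. By (9) and induction, the token after $i\le D$ links is at least

$$
\kappa_j\nu-i\Lambda\nu/K\ge\kappa_j\nu/2.
$$

The path arrives at a reached leaf, whose successor we call $s_{j+1}$. If this state has a tree, its root receives a token of at least $\kappa_j\nu/2\ge\kappa_{j+1}\nu_{s_{j+1}}(x)$, by (5). We start at $j=0$ and stop at the first state with $\nu_s(x)=0$, which occurs at rank zero at the latest. ∎

**Step 6: Recovering the output.** For a state $s$, let

$$
O_s=\{x:s_hh(x)>0\text{ for all }h\notin Z(s)\}.
$$

This set is non-empty, open, and convex, and it contains every point at which $s$ is valid. Choose a cell in $O_s$, and let $\ell_s$ be the affine function that equals $f$ on it.

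Any two cells in $O_s$ are joined by a segment that crosses hyperplanes one at a time, and only hyperplanes from $Z(s)$. By continuity of $f$, crossing $\{h=0\}$ changes its affine expression by a multiple of $h$. The expression on every cell in $O_s$ thus differs from $\ell_s$ by a member of $\operatorname{span}Z(s)$. There are finitely many cells and states, and the cells in $O_s$ are dense in it. Hence some $C>0$ satisfies $|f-\ell_s|\le C\nu_s$ on $O_s$ for all $s$.

Put $B_k=C(4M)^k$. For a state $s$ of rank $k$, define

$$
E_s=f-(\ell_s-B_k\nu_s).
$$

Wherever $s$ is valid,

$$
0\le(B_k-C)\nu_s\le E_s\le2B_k\nu_s. \tag{10}
$$

If $s,s'$ are both valid at $x$ and have ranks $k>k'$, then Lemma 2, (5), and (10) give

$$
E_{s'}\le2B_{k-1}M\nu_s=\tfrac12B_k\nu_s\le E_s. \tag{11}
$$

Consider a leaf $u$ of the tree of $s$ with successor $s'$ of rank $k'$. Since $O_{s'}\subseteq O_s$, we have $\ell_{s'}-\ell_s\in\operatorname{span}Z(s)$. The increment

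$$
E_s-E_{s'}=(\ell_{s'}-\ell_s)+B_k\nu_s-B_{k'}\nu_{s'}
$$

is therefore computable from $z_s$ with $O(d^2)$ units. Let $I_u$ be the result of applying this computation to the first $k$ components of $r_u$. The leaf emits

$$
e_u=\phi\big(\min\{I_u,\ 4B_dt_u/\kappa_d\}\big).
$$

If $t_u=0$, then $e_u=0$. Otherwise both states are valid and $r_u$ is exact, so $0\le e_u\le E_s-E_{s'}$. For the leaves in the third claim of Lemma 4, (10) shows that $e_u=E_s-E_{s'}$.

Let $\Delta_{k,k'}$ be the maximum of $e_u$ over all leaves leading from rank $k$ to rank $k'$, again computed by a balanced tree. With $O(d^2)$ further units, compute

$$
Y_0=0,\qquad Y_k=\max_{0\le k'<k}(\Delta_{k,k'}+Y_{k'}).
$$

Let $k_0$ be the rank of $s_0$. Then $Y_{k_0}$ is the largest sum of the $\Delta$'s along a decreasing sequence of ranks from $k_0$ to zero. We claim that $Y_{k_0}=E_{s_0}(x)$.

By Lemma 2, a non-zero $\Delta_{k,k'}$ is at most the difference between the values of $E$ at the unique valid states of ranks $k$ and $k'$. The steps of a decreasing sequence occupy non-overlapping intervals of ranks. By (10) and (11), $E$ is non-negative and non-decreasing in the rank among the valid states. Every such sum is therefore at most $E_{s_0}(x)$.

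Conversely, the sequence in Lemma 4 gives a sum of at least $E_{s_0}(x)-E_{s_J}(x)$, and $E_{s_J}(x)=0$ by (10). If $s_J$ has positive rank, append a step to rank zero, which contributes a non-negative amount. This proves the claim.

The circuit outputs

$$
\ell_{s_0}(x)-B_{k_0}\nu_{s_0}(x)+Y_{k_0}=f(x).
$$

**Step 7: Counting.** There are at most $(n+1)^{2d}$ trees, each of depth $O(d\log d\log n)$. The circuit thus has $n^{O(d\log d)}$ units, and each balanced tree of maxima has depth $O(d\log d\log n)$.

Assign to each node the units that compute its test, its outgoing links, and its emitted value. These units depend only on $(r_u,t_u)$. By Lemma 4, none is busy unless the node is reached. An internal node has $O(d\log d)$ units, and a leaf has $O(d^2)$.

A reached leaf feeds $O(d)$ scalars into trees of maxima, and each scalar makes only the units on one path of its tree busy. The initialization and the final computation use $O(d^2)$ units. The total number of busy units is therefore

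$$
O\big(\pi(x)\,d^2\log^2d\,\log n\big). \tag{12}
$$

Together with (8) and Step 1, this proves the worst-case bound.

Finally, let $x$ have a distribution with a density. Almost surely, no member of $H$ vanishes at $x$. We can choose $M$ at the outset so large that

$$
\max_{h\in H}|h(x)|\le\frac M2\min_{h\in H}|h(x)|
$$

with probability at least $1-1/d$. On this event, (6) forces every reached leaf to have a successor of rank zero, so only the initial tree is reached.

In Lemma 3, choose each $\theta_u$ outside the countable set of values that $\rho_u(x)$ takes with positive probability. For small enough $\delta$, with probability at least $1-1/d$, no node has two positive guards. Thus $\pi(x)=1$ with probability at least $1-2/d$, and (8) gives $\mathbb E\,\pi(x)\le5$. Taking expectations in (12) completes the proof. ∎
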